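# Lower Bounds for Depth-First m-Best Search with an Exact Heuristic, with Applications to Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an exact heuristic, m-A\* finds the $m$ best solutions of a search tree of depth $N$ with $O(mN)$ expansions. We determine how close a depth-first scheme such as m-B&B can come. We consider algorithms that move along the arcs of the tree, learn about it only by expanding nodes, and expand no node more than $r$ times; m-B&B has $r=1$. Randomization and unlimited memory are allowed. For every fixed $r$, such an algorithm needs $2^{\Omega(m^{1/r})}$ expansions on some tree with an exact heuristic and $m$-bit costs, on which m-A\* needs $2m$. Conversely, $N\cdot2^{O(m^{1/r}\log m)}$ expansions always suffice with an exact heuristic, and $N2^m$ suffice for $r=1$. A polynomial bound requires $r=\Omega(\log m/\log\log m)$ and is attained with $r=O(\log m\log\log m)$. Algorithms that work by repeated depth-first passes from the root need $\Omega(m^2/\log m)$ expansions, however they choose their thresholds. The main lower bound extends to chain-structured weighted CSPs with large domains, even under context-based caching.

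## 1 Introduction

Best-first and depth-first search usually differ because the heuristic is imperfect. If it is exact and one solution is wanted, both go straight to an optimal goal. Dechter and Flerova [2] extended the two schemes to the $m$ best solutions, obtaining m-A\* and m-B&B. They showed that with an exact heuristic m-A\* expands at most $mN$ nodes, where $N$ bounds the solution length. For m-B&B they noted that the work depends on the order in which solutions are met, and they chose the depth-first scheme for their experiments.

One might hope that a better child ordering or pruning rule would give m-B&B a similar guarantee. We show that none does. A depth-first algorithm must finish one subtree before it sees the next, and an exact heuristic does not reveal how many of the $m$ best solutions each subtree holds. The remedy is to leave a subtree and return later, so the question is how many returns are needed.

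Our main contribution (Section 3) is a lower bound in terms of the number $r$ of times that a node may be expanded. Section 4 gives algorithms that nearly match it. The table lists worst-case numbers of expansions on trees with an exact heuristic. The lower bounds hold for randomized algorithms with unlimited memory, on trees with $N\le m+1$ and $m$-bit costs.

| Restriction | Lower bound | Upper bound |
|---|---|---|
| $r=1$ | $2^{\Omega(m)}$ | $N2^m$ |
| fixed $r\ge2$ | $2^{\Omega(m^{1/r})}$ | $N2^{O(m^{1/r}\log m)}$ |
| $r$ of order $\log m$, up to $\log\log m$ factors | superpolynomial if $r\le\frac{\log m}{3\log\log m}$ | $O(rm^3N)$ for some $r=O(\log m\log\log m)$ |
| $p$ passes from the root, $p\le cm/\log m$ for a small constant $c$ | $2^{\Omega(m/p)}$ | $pmN2^{\lceil m/p\rceil}$ |

For any number of passes we obtain the bound $\Omega(m^2/\log m)$. The same argument shows that the $O(n_*\log C^*)$ guarantee of Budgeted Tree Search [8] is optimal among pass-based algorithms up to a factor $\log n_*$, in the range stated in Corollary 2. Section 5 treats graphical models, and Section 6 discusses earlier work. Logarithms are to base 2, and $m\ge2$.

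## 2 Background

A *search tree* is a finite rooted tree with nonnegative arc costs whose leaves are the goals. A *solution* is a path from the root to a goal. We assume that there are at least $m$ solutions, and let $N$ bound the number of nodes on each. As usual, $g(v)$ is the cost of the path to $v$, $h$ is the heuristic, and $f=g+h$. The heuristic is *exact* if $f(v)$ is the cost of the best solution through $v$.

A *backtracking algorithm* has a current node and two kinds of moves.

- It may move down to a child of the current node, or start afresh at the root. This *expands* the node reached, revealing its children, their arc costs and their heuristic values.
- It may move up to the parent, at no charge.

Thus, after leaving the subtree of $v$, the algorithm must expand $v$ again to get back in. A solution is *found* when its goal is expanded, and only found solutions may be reported. Memory, computation and random bits are unrestricted.

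The algorithm is *$r$-limited* if it never expands a node more than $r$ times. It is *iterative* if its run consists of *passes*, each starting at the root and expanding no node twice. Algorithm m-B&B is 1-limited, with any child ordering. IDA\* [10] and Budgeted Tree Search [8] are iterative. Algorithm m-A\* jumps between open nodes and is not a backtracking algorithm.

We say that an algorithm *needs more than $B$ expansions* on a family of trees if, on some tree of the family, with probability at least $3/4$ it has not found the $m$ best solutions after $B$ expansions. If the algorithm is correct with probability at least $1/2$, its expected number of expansions on that tree is then at least $B/4$.

## 3 Lower Bounds for the m Best Solutions

In the trees below, the better side of a fork is revealed only some distance under it. We will establish three facts:

1. An algorithm cannot get far without checking both sides of some forks.
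2. Checking both sides often forces it to re-expand a path.
3. When forks are nested, these re-expansions accumulate on a single node.

### 3.1 The Trees T(W,R)

Let $W$ be a balanced word of parentheses, with $L$ pairs and length $D=2L$. A *table* $R$ assigns to each string $\omega\in\{0,1,2\}^{<L}$ a pair
$$(R_0(\omega),R_1(\omega))\in\{(0,1),(1,0),(1,2),(2,1)\}.$$
Figure 1 defines the tree $T(W,R)$. Its shape does not depend on $R$.

> 1. There are *inner nodes* at depths $0,\dots,D$, and each inner node $v$ carries a string $\omega(v)$. There is one node at depth 0, and its string is empty.
> 2. If letter $d+1$ of $W$ is "(", each inner node of depth $d$ is a *fork*. It has two inner children, on *sides* 0 and 1. They inherit its string, and the arcs cost 0.
> 3. If letter $d+1$ is the $i$-th ")", each inner node $v$ of depth $d$ is a *test node of test $i$*. Its side $\sigma$ is the side taken by its path at the matching "(". It has one inner child, whose string is $\omega(v)$ followed by the digit $R_\sigma(\omega(v))$. The arc costs this digit times $2^{L-i}$.
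> 4. Every inner node also has a goal child, reached at cost 0.

Fig. 1: The tree $T(W,R)$.

By step 4, the heuristic $h\equiv0$ is exact.

Define the *secret* $s=s_1\cdots s_L$ by $s_i=\min_\sigma R_\sigma(s_{<i})$, where $s_{<i}=s_1\cdots s_{i-1}$. The side attaining this minimum *wins* test $i$. An inner node is *good* if its string is a prefix of $s$, that is, if its path has the winning side at every test it has passed.

If the first $d$ letters of $W$ contain $o$ unmatched parentheses, there are $2^o$ good nodes at depth $d$. So the total number $M$ of good nodes depends only on $W$. We will always have $M\le m$. Above depth 0 we attach a *stem*, a zero-cost path of $m-M$ further inner nodes, each with its own zero-cost goal. The stem nodes count as good, and the first of them is the root. Depths are still measured from the end of the stem.

*Example 1.* Let $W$ be "()". If the pair for the empty string is $(1,2)$, side 0 wins. If it is $(1,0)$, side 0 loses. Exploring side 0 alone cannot distinguish the two cases.

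**Proposition 1.** *The $m$ best solutions are exactly those ending at the goal children of the good nodes. The tree has branching at most 3, $N\le m+1$, and integer solution costs below $2^{L+1}\le2^m$. Algorithm m-A\* solves it with $2m$ expansions.*

*Proof.* Good nodes have $g\le C:=\sum_i s_i2^{L-i}$. The string of any other inner node first differs from $s$ at some position $i$, where it has the digit $s_i+1$. All digits of $s$ are at most 1, so $\sum_{i'>i}s_{i'}2^{L-i'}<2^{L-i}$, and that node has $g>C$. Hence m-A\* expands only the $m$ good nodes and their goals. The size bounds follow from $D+1\le M\le m$. ∎

We call these the *hard trees*. To choose $W$, fix integers $r\ge1$ and $\lambda\ge4\ln(8m)$, and put
$$q=2r,\qquad t=8\lambda,\qquad B=2^{\lambda-3}.$$
Note that $B\ge m^2$. Let $W_1$ be the empty word, and let $W_{j+1}$ consist of $t$ consecutive *stages*. Each stage is a "(", then $q$ copies of $W_j$, then a ")". The word $W$ will be either $W_{r+1}$ or a concatenation of copies of $W_2$. Each copy of $W_j$ arising in this recursion is a *$j$-block*. Every test closes exactly one stage.

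Choose the pairs $R(\omega)$ independently and uniformly. By averaging over the algorithm's random bits, it suffices to consider a deterministic algorithm. Time is counted in expansions. Let $\tau(d)$ be the first time a good node of depth $d$ is expanded, or $\infty$ if there is none. The finite values of $\tau$ increase strictly with $d$. The algorithm cannot have found the $m$ best solutions before time $\tau(D)$.

### 3.2 Few Tests Can Be Left Unchecked

Expanding a test node reveals one entry of one pair. No other expansion reveals anything about $R$.

Call test $i$ *unchecked at time $T$* if $s_i=1$ and no good test node on its losing side has been expanded by time $T$. Let $E_1$ be the event that, at some time $T\le B$, a good node $v$ is expanded while at least $\lambda$ of the tests $1,\dots,|\omega(v)|$ are unchecked.

**Proposition 2.** $\Pr[E_1]\le1/8$.

*Proof.* Fix $T$ and condition on the run up to and including time $T$. This determines $v$ and $\omega=\omega(v)$. It also determines the set $I$ of positions $i\le|\omega|$ such that $\omega_i=1$ and only one entry of $R(\omega_{<i})$ has been revealed. The revealed entry is 1, because the path to $v$ revealed it.

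Under the conditioning, the hidden entries for $i\in I$ are independent, and each is 0 or 2 with equal probability. The node $v$ is good only if all of them are 2, which has probability $2^{-|I|}$.

If $v$ is good, every unchecked test $i\le|\omega|$ belongs to $I$, since the test nodes with string $s_{<i}$ are exactly the good test nodes of test $i$. So time $T$ contributes at most $2^{-\lambda}$ to $\Pr[E_1]$. Summing over $T\le B$ gives the claim. ∎

### 3.3 Nested Forks Force Re-expansions

Consider a stage of a $(j+1)$-block, closed by test $i$. Let $\theta_i$ be the first time a good test node of test $i$ is expanded. If $\theta_i<\infty$, a *witness* for the stage is a pair $(x,z)$ such that:

- $z$ is a good test node of test $i$;
- $x$ lies on the path to $z$, strictly below the fork that opens the stage, possibly with $x=z$;
- $x$ has been expanded at least $j$ times by time $\theta_i$.

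If there is a witness, let $(x_i,z_i)$ be the first one in a fixed order, and *mark* the side of $z_i$. Otherwise mark side 0. The stage is *lucky* if $R(s_{<i})$ has 1 on the marked side and 2 on the other side.

Let $E_2$ be the event that some $j$-block with $j\ge2$ has fewer than $\lambda$ lucky stages among its own $t$ stages.

**Proposition 3.** $\Pr[E_2]\le1/8$.

*Proof.* Let $F_i$ consist of $s_{<i}$ and all pairs $R(\omega)$ for which $\omega$ does not begin with $s_{<i}$. The string $s_{<i}$ is determined by the pairs at its proper prefixes, so $R(s_{<i})$ is uniform given $F_i$.

A pair outside $F_i$ can be read only at a good test node of test $i$, or below one. Hence $F_i$ determines $\theta_i$ and the sequence of nodes expanded up to time $\theta_i$. It also determines which test nodes of test $i$ are good. It therefore determines the marked side, and the stage is lucky with probability $1/4$ given $F_i$.

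For $i'<i$, $F_i$ determines both $F_{i'}$ and $R(s_{<i'})$, and so it determines whether stage $i'$ is lucky. It follows that the stages are lucky independently, each with probability $1/4$.

A block has $2\lambda$ lucky stages in expectation. By the Chernoff bound, it has fewer than $\lambda$ with probability at most $e^{-\lambda/4}\le1/(8m)$. There are at most $L\le m$ blocks with $j\ge2$. ∎

Suppose a block leads from depth $a$ to depth $b$. Call it *solo* if $\tau(b)<\infty$ and only one good node $u$ of depth $a$ is expanded by time $\tau(b)$. In that case, every good node of depth at least $a$ expanded by time $\tau(b)$ is in the subtree of $u$. The block is a balanced word, so $u$ has exactly one good descendant $u'$ at depth $b$, and $u'$ is the node expanded at time $\tau(b)$. The path from $u$ to $u'$ is the *trunk* of the block.

**Proposition 4.** *Assume that neither $E_1$ nor $E_2$ occurs. Consider a solo $j$-block ending at depth $b$, with $\tau(b)\le B$. If $j\ge3$, assume also that the algorithm is $r$-limited. Then some node of the trunk is expanded at least $j$ times by time $\tau(b)$.*

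*Proof.* We use induction on $j$. For $j=1$ the trunk is the single node expanded at time $\tau(b)$. Now take a solo $(j+1)$-block, with trunk from $u$ to $u'$.

*Every stage contains a solo $j$-block.* For $j=1$ this holds because the $j$-blocks are empty. Let $j\ge2$. The node $u$ has one good descendant that is a fork opening the stage; call its inner children $y_0$ and $y_1$. Let $a_0<\dots<a_q$ be the depths that delimit the stage's $j$-blocks. At each depth $a_\ell$, $u$ has exactly two good descendants, one in the subtree of $y_0$ and one in the subtree of $y_1$.

Suppose the $\ell$-th $j$-block is not solo. Then both of these descendants at depth $a_{\ell-1}$ are expanded during $[\tau(a_{\ell-1}),\tau(a_\ell)]$. The algorithm changes sides between the two expansions, so it expands $y_0$ or $y_1$ during $(\tau(a_{\ell-1}),\tau(a_\ell)]$.

These $q$ intervals are disjoint, and one of $y_0,y_1$ is also expanded at time $\tau(a_0)$. If no $j$-block were solo, the two nodes would together be expanded at least $2r+1$ times. This is impossible for an $r$-limited algorithm.

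*Every stage has a witness.* Let the stage be closed by test $i$. By induction, the trunk of its solo $j$-block has a node $x$ that is expanded $j$ times by the end of that block, and hence by time $\theta_i$. The last node of that trunk is good, and the remaining $j$-blocks of the stage are balanced. So it leads to a good test node $z$ of test $i$, and $(x,z)$ is a witness.

*Some node gets one more expansion.* Suppose that no node on the trunk from $u$ to $u'$ is expanded $j+1$ times by time $\tau(b)$. Take a lucky stage of the block, closed by test $i$, and its chosen witness $(x_i,z_i)$.

The node $x_i$ is good and has been expanded, so it lies below $u$. The marked side wins, so the inner child of $z_i$ is good. That child is the only good descendant of $u$ at its depth, and therefore lies on the trunk. Hence $x_i$ lies on the trunk too.

The node $x_i$ has $j$ expansions by time $\theta_i$, so it has none during $(\theta_i,\tau(b)]$. At time $\tau(b)$ the algorithm is at $u'$, in the subtree of $x_i$. It must therefore have been in that subtree throughout $[\theta_i,\tau(b)]$.

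All test nodes of test $i$ in that subtree have the winning side, and no good test node of test $i$ was expanded before $\theta_i$. Also $s_i=1$, because the stage is lucky. So test $i$ is unchecked at time $\tau(b)$.

Since $E_2$ does not occur, this holds for at least $\lambda$ tests above the good node $u'$. Then $E_1$ occurs, a contradiction. ∎

### 3.4 The Case of r-Limited Algorithms

The preceding propositions give our main result.

**Theorem 1.** *Let $m,r,\lambda$ be positive integers with*
$$4\ln(8m)\le\lambda\le\frac{m^{1/r}}{64r}.$$
*Every $r$-limited backtracking algorithm needs more than $2^{\lambda-3}$ expansions on the hard trees.*

*Proof.* Take $W=W_{r+1}$. Since $q\ge2$,
$$|W_{j+1}|+1=t(2+q|W_j|)+1\le2qt\,(|W_j|+1).$$
Hence $D+1\le(2qt)^r=(32r\lambda)^r$. Parentheses nest to depth $r$, so $M\le2^r(D+1)\le(64r\lambda)^r\le m$, as the construction requires.

With probability at least $3/4$, neither $E_1$ nor $E_2$ occurs. Suppose that in this case $\tau(D)\le B$. There is only one node at depth 0, so the whole word is a solo $(r+1)$-block. By Proposition 4, some node is expanded $r+1$ times, which is impossible. ∎

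Taking $\lambda$ as large as allowed gives the following.

**Corollary 1.** *For fixed $r$, every $r$-limited algorithm needs $2^{\Omega(m^{1/r})}$ expansions on the hard trees. If $r\le\log m/(3\log\log m)$, it needs $m^{\Omega(\log m)}$ expansions.*

### 3.5 The Case of Iterative Algorithms

An algorithm with $p$ passes is $p$-limited, but passes from the root are a much weaker resource than nested returns.

**Theorem 2.** *Let $\lambda\ge4\ln(8m)$ and $p\ge1$ be integers with $48\lambda p+2\le m$. On the hard trees whose solution costs are below $2^{8\lambda p+1}$:*

1. *every iterative algorithm with at most $p$ passes needs more than $2^{\lambda-3}$ expansions;*
2. *every iterative algorithm, with any number of passes, needs more than $pm/2$ expansions.*

*Proof.* Let $W$ consist of $p$ copies of $W_2$. Then $L=8\lambda p$ and $M=3L+1\le m/2$, so the stem has at least $m/2$ nodes.

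Assume that neither $E_1$ nor $E_2$ occurs, and that $\tau(D)\le B$. Each 2-block, from depth $a$ to depth $b$, is solo, because there is only one good node at depth $a$. By Proposition 4, some trunk node is expanded twice during $[\tau(a),\tau(b)]$. The second of these expansions belongs to a pass that begins in $(\tau(a),\tau(b)]$ and traverses the stem.

These $p$ intervals are disjoint. Counting also the pass that first reaches depth 0, we get $p+1$ passes that traverse the stem by time $\tau(D)$. This proves (1). It also proves (2), because $pm/2\le m^2\le B$. ∎

Taking $\lambda$ as large as allowed in (1) gives $2^{\Omega(m/p)}$ for $p\le cm/\log m$, where $c>0$ is a small constant. Taking $\lambda=\lceil4\ln(8m)\rceil$ and $p$ as large as allowed in (2) gives $\Omega(m^2/\log m)$.

The proof also applies to the search for one optimal solution. There, let $n_*$ be the number of nodes whose $f$-value is at most the optimal cost $C^*$.

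**Corollary 2.** *Let $9\lceil4\ln(8m)\rceil\le\ell\le m/6$. Every iterative algorithm needs $\Omega(n_*\ell/\log n_*)$ expansions to find one optimal solution on some tree with $n_*=m+1$, a consistent heuristic and $\ell$-bit integer costs.*

*Proof.* Take $\lambda=\lceil4\ln(8m)\rceil$ and $p=\lfloor(\ell-1)/(8\lambda)\rfloor$. Delete all goals except the children of the inner nodes at depth $D$. The deleted goals carried no information, and $h\equiv0$ remains consistent. The unique optimal solution passes through the good node of depth $D$. The proof of Theorem 2 bounds $\tau(D)$, so it applies unchanged. ∎

## 4 Backtracking Algorithms for the m Best Solutions

In this section the heuristic is exact and the tree is arbitrary. Then $f$ never decreases along a path. Moreover, repeatedly moving from $v$ to a child of smallest $f$ finds a solution of cost $f(v)$. We call this a *descent*.

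A *tip* is a node that has been generated but not expanded; initially the root is the only tip. Distinct tips have disjoint subtrees. Each procedure called at a node $v$ starts and ends at the parent of $v$ (outside the tree, if $v$ is the root), and expands only nodes in the subtree of $v$.

### 4.1 Algorithm Dive

In Sections 4.1 and 4.2, each call is made at a tip and returns at most $m$ tips. A tip is *dropped* when $m$ other retained tips have $f$-values that are no larger.

Dropping is safe. Consider the pool of solutions that have been found or lie below a retained tip. Expanding a tip leaves the pool unchanged. Dropping one does not change the $m$ smallest costs in the pool, since each of the $m$ other tips holds a solution of cost equal to its $f$-value.

A call has *strength* $x$ if, for every tip $u$ it returns, it has found at least $x$ solutions of cost at most $f(u)$. A call at the root with strength at least $m$ therefore finds $m$ best solutions.

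> **Dive**$(v,x)$, for $1\le x\le m$
> 1. Descend from $v$. Retain the $m$ best tips generated beside the path, and name them $u_1,u_2,\dots$ in nondecreasing order of $f$.
> 2. Move back up the path. On reaching the parent of a tip $u_i$ with $i<x$, call Dive$(u_i,x-i)$.
> 3. Return the $m$ best among the remaining $u_i$ and the tips returned by these calls.

Fig. 2: Algorithm Dive.

**Proposition 5.** *Dive$(v,x)$ has strength $x$, expands no node twice, and makes at most $2^{x-1}$ descents.*

*Proof.* We use induction on $x$. Consider a tip $u$ returned by Dive$(u_i,x-i)$. That call finds $x-i$ solutions of cost at most $f(u)$. The descents from $v,u_1,\dots,u_{i-1}$ find $i$ more. For a tip $u_i$ with $i\ge x$, use the descents from $v,u_1,\dots,u_{x-1}$.

The recursive calls work in disjoint unexplored subtrees, so no node is expanded twice. The number of descents is at most $1+\sum_{y=1}^{x-1}2^{y-1}=2^{x-1}$. ∎

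### 4.2 Algorithms for r Expansions per Node and for p Passes

**Theorem 3.** *With an exact heuristic, the $m$ best solutions can be found deterministically, in memory polynomial in $m$, $N$ and $r$:*

1. *by an $r$-limited algorithm with at most $rN2^{x-1}m^{(r-1)x}$ expansions, where $x=\lceil m^{1/r}\rceil$;*
2. *by an iterative algorithm with $p$ passes and at most $pmN2^{\lceil m/p\rceil}$ expansions.*

*Proof.* (1) Define $A_1(v)=\text{Dive}(v,x)$ and $A_{j+1}(v)=P_j(v,x)$, where $P_j(v,1)=A_j(v)$. For $i>1$, the procedure $P_j(v,i)$ first runs $A_j(v)$. It then walks once, depth-first, from $v$ to the parents of the returned tips, and calls $P_j(u,i-1)$ at each such tip $u$. It returns the $m$ best tips returned by these calls.

Suppose $A_j$ has strength $x^j$ and expands each node at most $j$ times. Since $f$ never decreases along a path, the strengths of nested calls add. So $P_j(v,i)$ has strength $ix^j$.

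The walk adds at most one expansion to each node expanded by $A_j(v)$, and the recursive calls work in disjoint unexplored subtrees. Thus $A_{j+1}$ has strength $x^{j+1}$ and expands each node at most $j+1$ times. It calls $A_j$ at most $1+m+\dots+m^{x-1}\le m^x$ times.

Hence $A_r$, called at the root, has strength $x^r\ge m$ and makes at most $2^{x-1}m^{(r-1)x}$ descents. Every expanded node lies on a descent, which gives the bound. The recursion has depth $O(rx)$, and each frame stores $O(m)$ paths. The only other storage is the list of the $m$ best solutions found.

(2) Let $x=\lceil m/p\rceil$. The first pass calls Dive at the root with parameter $x$. Each later pass walks to the retained tips, calls Dive with parameter $x$ at each, and retains the $m$ best returned tips. Strengths add, so the $p$ passes together have strength $px\ge m$. Each pass makes at most $mN+mN2^{x-1}\le mN2^x$ expansions. ∎

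### 4.3 A Polynomial Bound with Nearly Logarithmic r

Here no tips are dropped. Let $\beta(v)$ be the smallest $f$-value of a tip in the subtree of $v$, or $\infty$ if there is none. Say that $v$ has *level* $j$ if $\beta(v)=\infty$ or at least $2^j$ found solutions through $v$ cost at most $\beta(v)$.

A descent brings a tip to level 0. The procedure in Figure 3 takes a node from level $j$ to level $j+1$. Whenever it asks for more nodes than are available, it takes all of them.

> **Raise**$(v,j)$
> 1. Set $e_0=\lfloor j/2\rfloor$ and $e_{i+1}=\lfloor e_i/2\rfloor$, stopping at the first $z$ with $e_z=0$.
> 2. Let $U_0$ be the $2^j$ tips below $v$ with smallest $f$.
> 3. For $i=0,\dots,z$, walk once, depth-first, from $v$ to the members of $U_i$. Bring each to level $j-e_i$, by a descent if it is still a tip and then by successive calls to Raise. If $i<z$, let $U_{i+1}$ be the $2^{e_i}$ members of $U_i$ with smallest $\beta$.

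Fig. 3: Algorithm Raise.

**Theorem 4.** *With an exact heuristic, a deterministic $r$-limited algorithm with $r=O(\log m\log\log m)$ finds the $m$ best solutions with at most $8rm^3N$ expansions.*

*Proof.* We first show by induction on $j$ that Raise is correct. Let $u'$ be a tip below $v$ after the call. It lies in the subtree of a node $u$ that was a tip before the call. Since $v$ had level $j$, there are $2^j$ previously found solutions of cost at most $f(u)\le f(u')$. We need $2^j$ new ones.

- If $u\notin U_0$, the descents from the $2^j$ members of $U_0$ supply them.
- If $u\in U_i\setminus U_{i+1}$ for some $i<z$, consider the end of round $i$. Each of the $2^{e_i}$ members of $U_{i+1}$ then has level $j-e_i$ and a $\beta$-value at most $\beta(u)\le f(u')$. Together they supply $2^j$ solutions.
- If $u\in U_z$, then $u$ has level $j$ and supplies them itself.

Next we show that bringing a tip to level $j$ takes at most $8^j$ descents. This holds for $j=0$. The $e_i$ are distinct and $|U_i|\le2^{2e_i+1}$. By induction, reaching level $j+1$ takes at most
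$$8^j+\sum_i2^{2e_i+1}8^{j-e_i}\le5\cdot8^j\le8^{j+1}$$
descents.

Finally, let $X(j)$ be the largest number of expansions of one node while a tip is brought to level $j$, so that $X(0)=1$. Raise$(v,j)$ has at most $1+\log(j+1)$ rounds. Each round adds at most one expansion to each node expanded before the call. A node first expanded during the call lies in the subtree of one member of $U_0$, and gets at most $X(j)$ expansions. Thus
$$X(j+1)\le X(j)+1+\log(j+1).$$

Bring the root to level $J=\lceil\log m\rceil$. This finds the $m$ best solutions, with $r=X(J)=O(J\log J)$ and at most $8^J\le8m^3$ descents. ∎

## 5 Applying the Bounds to Graphical Models

We consider weighted CSPs whose primal graph is a chain, searched in chain order. Their induced width is $w^*=1$, and their AND/OR search space has no AND-branching. Each variable has a special value *stop*, which costs nothing and forces all later variables to be *stop*. Costs are charged as soon as their variables are assigned, so $h\equiv0$ is exact.

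### 5.1 Algorithm m-B&B without Caching

For m-B&B itself, a small explicit model suffices.

**Proposition 6.** *For every $n\ge1$ there is a chain with $2n$ variables and domain size at most 3 on which m-B&B makes at least $2^n$ expansions for $m=3n+1$. This holds with the exact heuristic, no caching, and children tried in nondecreasing order of $f$.*

*Proof.* Odd variables take values in $\{a,b,\textit{stop}\}$, and even variables in $\{\textit{go},\textit{stop}\}$. The assignment $X_{2i-1}=b$ costs 1. The assignment $(X_{2i-1},X_{2i})=(a,\textit{go})$ costs $c_i=2^{n-i+1}$. All other permitted assignments cost 0. Thus $a$ is always tried before $b$.

Let $v$ be a partial assignment without *stop*, and consider the solutions found before $v$ is examined. At most $2n$ of them follow the path to $v$ and stop on the way. Each of the others first leaves that path by choosing $X_{2i-1}=a$ where $v$ has $b$. For each such $i$, one solution stops immediately afterwards. The rest cost at least $g_i+c_i$, where $g_i$ is the cost of the common prefix. On the other hand,
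$$f(v)\le g_i+1+\sum_{i'>i}c_{i'}=g_i+c_i-1.$$
So at most $3n<m$ found solutions cost at most $f(v)$, and $v$ is not pruned. There are $2^n$ complete assignments without *stop*. ∎

### 5.2 Algorithms with Context-Based Caching

Caching repairs this example, whose context-minimal graph is small. It does not repair the general case. Suppose an algorithm is told the value of every node it generates, and may merge nodes with equal contexts. It still learns the cost functions only through expansions, and it can report a solution only after expanding that solution's last non-*stop* node.

**Theorem 5.** *Let $m,r,\lambda$ be as in Theorem 1. For every such $r$-limited algorithm there is a chain with at most $m$ variables, domain size at most $k=2^{r+2\lambda+2}+1$ and an exact heuristic, on which with probability at least $5/8$ the algorithm has not found the $m$ best solutions after $2^{\lambda-3}$ expansions.*

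*Proof.* Let $K=2^{2\lambda+2}$. For each test $i$ and each *name* $y\in\{1,\dots,K\}$, independently draw a uniform pair and two uniform successor names, one for each side. Give the empty string a uniform name. A string of length $i-1$ with name $y$ uses the pair drawn for $(i,y)$, and its two extensions receive the successor names. This defines a table $R$, and hence a hard tree for $W=W_{r+1}$.

Introduce one variable for each level of inner nodes below the root. Its value is either *stop*, or a name together with the sides taken at the at most $r$ unmatched parentheses. The children and arc costs of a node depend only on its level and value. So binary cost functions between consecutive variables define a chain with this search tree.

Compare this with an ideal experiment, in which $R$ is fully random and every string has an independent uniform name. There the names are just random bits, so the proof of Theorem 1 applies.

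In both experiments, run the algorithm for $B$ expansions and then read the $L$ pairs along the secret. Draw each pair and its two successor names when they are first needed. The experiments can be coupled to agree until two distinct strings receive the same name. Until then, no two generated non-*stop* nodes share a context, so none can be merged.

At most $2(B+L)+1\le2^\lambda$ strings are named. A collision therefore has probability at most $2^{2\lambda}/(2K)=1/8$. Without a collision, the event $\tau(D)>B$ is the same in both experiments. Its probability is thus at least $3/4-1/8$. ∎

For fixed $r$, the bound is $\Omega(\sqrt k)$ throughout the stated range of $\lambda$. The worst-case bound for m-AOBB with caching contains a factor $k^{w^*}$ [2, Theorem 8]. Some polynomial dependence on $k$ therefore remains even when the exact heuristic is supplied free. By contrast, the search phase of BE-Greedy-m-BF makes $O(mN)$ expansions for every $k$.

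## 6 Earlier Work on Search by Backtracking

Algorithms m-A\* and m-B&B come from [2] and are developed further in [5]. Describing solutions by their deviations from a best path goes back to Lawler [11] and Eppstein [3].

The closest model is due to Karp, Saks and Wigderson [9], in which a walker selects the $n$-th smallest key of a binary heap. They achieve $n\exp(O(\sqrt{\log n}))$ moves. Borst, Dadush, Huiberts and Kashaev [1] achieve $O(n\log^3n)$ expected moves, and prove a lower bound of $\Omega(n\log n/\log\log n)$ for logarithmic memory. After breaking ties, the inner nodes of our hard trees form a binary heap. So some restriction on the walk is essential for bounds as large as ours. We restrict the visits to each node and leave memory free, and we make no claim about unrestricted walks. We know of no earlier tradeoff between visits per node and total expansions for this task.

Mahanti et al. [12] prove that limited-memory algorithms which search in best-first order cannot always be asymptotically optimal. Theorem 2 assumes neither limited memory nor best-first order, but does assume passes from the root. Helmert et al. [8] give an iterative algorithm with $O(n_*\log C^*)$ expansions for integer costs. Corollary 2 shows that, in its range, no iterative algorithm improves on this by more than a factor $O(\log n_*)$.

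Several ingredients are borrowed. Nested two-branch constructions are familiar from lower bounds for layered graph traversal [4]. Hiding which of two consecutive integers is the smaller is a folklore device. The procedures $A_j$ resemble the recursive rounds of [9] and Frederickson's clans [6]. The elimination in Raise adapts selection from sorted columns [7].

## 7 Conclusion

An exact heuristic makes best-first search for the $m$ best solutions nearly effortless, but it does not do so for depth-first search. With one expansion per node the worst case is exponential in $m$, whatever the ordering, pruning rule or memory. With a fixed number $r$ of expansions per node, the exponent falls to $m^{1/r}$ up to a logarithmic factor. Polynomial search becomes possible at $r=(\log m)^{1+o(1)}$, whereas restarting from the root requires $\Omega(m/\log m)$ passes.

Two gaps remain: the factor $\log m$ in the exponent for fixed $r\ge2$, and the $\log\log m$ factors around the polynomial threshold.
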